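# The exact price of dependence in convex aggregation over the simplex and over density matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lecué proved that, for $n$ i.i.d. observations in bounded regression, empirical risk minimization (ERM) over the convex hull of $M$ functions attains the optimal rate of convex aggregation. We determine how much of this result survives when the bounded observations have an arbitrary joint law, the squared risk being computed under the average of their conditional laws given the past. For $M\ge3$, the optimal rate is $\min(1,\bar\psi_n(M))$ up to absolute constants, where $\bar\psi_n(M)=(M/n)\log(e\sqrt n/M)$ for $M\le\sqrt n$ and $\bar\psi_n(M)=\sqrt{\log(eM/\sqrt n)/n}$ for $M>\sqrt n$. Thus independence can be dropped when $M\ge\sqrt n$, whereas no procedure keeps the rate $M/n$ when $3\le M=o(\sqrt n)$. When the weights are $d\times d$ density matrices, $d\ge3$, and the inputs are bounded in operator norm, the optimal rate is $\min(1,\bar\psi_n(d^2))$. Dependence is then costly in the slow regime too: for $d=\lfloor\sqrt n\rfloor$, an adaptive design forces the rate $\sqrt{(\log n)/n}$ on every procedure, while $n^{-1/2}$ is attainable from independent data. ERM is optimal for both sets of weights.

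## 1. Introduction and main results

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be random variables in $\mathcal X\times[-1,1]$, adapted to a filtration $(\mathcal F_t)$, and let $P_t$ be the conditional law of $(X_t,Y_t)$ given $\mathcal F_{t-1}$. The risk and the empirical risk of $f:\mathcal X\to\mathbb R$ are
$$
R(f)=\frac1n\sum_{t=1}^n\int (y-f(x))^2\,dP_t(x,y),\qquad R_n(f)=\frac1n\sum_{t=1}^n(Y_t-f(X_t))^2 .
$$
For i.i.d. data with their natural filtration, $R$ is the usual squared risk. In general it is random. All our models consist of functions bounded by $1$. Replacing the bound $1$ by $b$ throughout would multiply the residual terms by $b^2$.

Given a dictionary $F$ of $M$ functions, convex aggregation asks for a procedure $\hat f$ that makes $R(\hat f)-\min_{f\in\operatorname{conv}(F)}R(f)$ small. For i.i.d. data and $\log M\lesssim n$, Tsybakov [16] identified the optimal rate
$$
\psi_n^{(C)}(M)=\begin{cases}M/n,& M\le\sqrt n,\\[2pt] \sqrt{\log(eM/\sqrt n)/n},& M>\sqrt n.\end{cases}
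$$
Lecué [9] showed that ERM over $\operatorname{conv}(F)$ attains it, the difficult case being $M>\sqrt n$. Bellec [3] gave another proof, which also covers fixed designs. Since the rate is sharp, an improvement must come from weaker assumptions. In this note, we ask what happens without independence, both for finite dictionaries and for their matrix analogue.

Let $\mathcal X_d$ be the set of real symmetric $d\times d$ matrices of operator norm at most $1$. Let $\mathcal S_d$ be the set of *density matrices*, that is, positive semidefinite matrices of trace $1$, and put
$$
f_\rho(x)=\operatorname{tr}(\rho x),\qquad \rho\in\mathcal S_d,\ x\in\mathcal X_d .
$$
Two sets of weights are of interest.

1. *The simplex* $\Delta_d$ of diagonal density matrices. Replacing an input $X$ by $\operatorname{diag}(f_1(X),\dots,f_M(X))$ shows that this is the problem of [9], with $d=M$.
2. *The whole set* $\mathcal S_d$. The model is now the convex hull of the functions $x\mapsto\langle u,xu\rangle$, where $u$ is a unit vector. It is the model used for learning quantum states [1].

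Dependence is known to cost a logarithm in parametric problems. Lattimore [8] and Khamaru et al. [7] proved lower bounds with an additional factor $\log n$ for linear regression with adaptively chosen covariates, when $n$ is large compared with the dimension. These bounds do not describe the effect of the simplex constraint, which is what creates the threshold $\sqrt n$.

More is known about online prediction. For $\ell_1$-balls and the squared loss, Gerchinovitz and Yu [6] obtained a regret of order $n\bar\psi_n(M)$, with a lower bound that matches up to logarithmic factors, where
$$
\bar\psi_n(M)=\begin{cases}\dfrac Mn\log\Big(\dfrac{e\sqrt n}{M}\Big),& M\le\sqrt n,\\[8pt] \sqrt{\dfrac1n\log\Big(\dfrac{eM}{\sqrt n}\Big)},& M>\sqrt n.\end{cases}
$$
For density matrices, Aaronson et al. [1] obtained a regret of order $\sqrt{n\log d}$, which is sharp for the absolute loss (see also [12]). A lower bound on regret does not by itself constrain an aggregation procedure, which sees all the data before answering.

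Our main result is a lower bound against all such procedures. By a *design rule* we mean deterministic maps $X_t=X_t(Y_1,\dots,Y_{t-1})\in\mathcal X_d$. Given such a rule, $\mathbb P_\rho$ is the law under which $Y_t\in\{-1,1\}$ has conditional mean $f_\rho(X_t)$, with the natural filtration.

**Theorem A.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge1$ and $d\ge3$, and let $(\Lambda,D)$ be either $(\Delta_d,d)$ or $(\mathcal S_d,d^2)$. There is a design rule, diagonal in the first case, such that for every procedure $\hat f$ one can find $\rho\in\Lambda$ for which, with $\mathbb P_\rho$-probability at least $1/4$,*
$$
R(\hat f)\ge\min_{\tau\in\Lambda}R(f_\tau)+c_0\min\big(1,\bar\psi_n(D)\big).
$$

The model in Theorem A is well specified. The procedure may know the design rule and may take values outside the model. The next result shows that ERM matches this bound.

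**Theorem B.** *Let $\Lambda\subset\mathcal S_d$ be compact and convex, of affine dimension at most $D$, where $D\ge1$. Let $(X_t,Y_t)_{t\le n}$ be any adapted sequence in $\mathcal X_d\times[-1,1]$, and let $\hat\rho$ minimize $R_n(f_\rho)$ over $\Lambda$. For every $x>0$, with probability at least $1-e^{-x}$,*
$$
R(f_{\hat\rho})\le\min_{\rho\in\Lambda}R(f_\rho)+400\,\bar\psi_n(D)+\frac{64x}{n}.
$$

The excess risk of ERM never exceeds $4$, so the two theorems determine the optimal rates, in deviation and in expectation, for all $n\ge1$ and $d\ge3$.

For finite dictionaries, the theorem of [9] therefore holds without independence when $M\ge\sqrt n$. For $3\le M<\sqrt n$, the price of dependence is of order $\log(e\sqrt n/M)$.

Density matrices behave differently. For *independent* observations, ERM over $\mathcal S_d$ satisfies
$$
\mathbb E R(f_{\hat\rho})\le\min_{\rho\in\mathcal S_d}R(f_\rho)+c\Big(\frac1{\sqrt n}+\frac dn\Big).\tag{1.1}
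$$
This is a routine consequence of the small-ball inequality of Akbas and Sra [2], and we derive it in Section 5 only for comparison. For fixed $\varepsilon>0$ and $n^{1/4+\varepsilon}\le d\le\sqrt n$, the residual in (1.1) is of order $n^{-1/2}$, whereas Theorem A gives $\sqrt{(\log n)/n}$. So dependence has an unbounded cost even though the dimension of the model is far above $\sqrt n$. On the simplex this never happens.

The same proofs give the minimax regret for the squared loss. Suppose that a forecaster sees $X_t\in\mathcal X_d$ and the past, announces $\hat y_t$, and then sees $Y_t\in[-1,1]$. Let $\mathcal V_n(\Lambda)$ be the infimum over forecasters of the supremum over sequences of
$$
\sum_t(Y_t-\hat y_t)^2-\min_{\rho\in\Lambda}\sum_t(Y_t-f_\rho(X_t))^2 .
$$
We write $\asymp$ for equality up to absolute constant factors.

**Corollary C.** *For all $n\ge1$ and $d\ge3$,*
$$
\mathcal V_n(\Delta_d)\asymp n\min(1,\bar\psi_n(d)),\qquad \mathcal V_n(\mathcal S_d)\asymp n\min(1,\bar\psi_n(d^2)).
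$$

In particular, the order $\sqrt{n\log d}$ of [1] is sharp for the squared loss when $\log d\le n\le d^{4-\varepsilon}$, with constants depending on $\varepsilon$.

The proof of Theorem A has two ingredients. Section 2 shows that if adaptive queries can identify one of $N$ parameters, then a modified design makes it impossible to estimate with error below a constant times $(\log N)/n$. Section 3 constructs large identifiable families. In the matrix case they are built from products of noncommuting orthogonal matrices, whose factors are read one after another.

## 2. Preliminaries on identification by noisy queries

We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ for the Euclidean norm of a vector or the cardinality of a set.

A finite family $(\rho_\theta)_{\theta\in\Theta}$ in $\mathcal S_p$ is *identifiable in $n$ steps* if there are queries $A_t=A_t(Z_1,\dots,Z_{t-1})\in\mathcal X_p$ and a decoder $\hat\theta(Z_1,\dots,Z_n)$ with the following property. For every $\theta$, and every adapted sequence of real answers $Z_t$ whose errors $\zeta_t=Z_t-\operatorname{tr}(\rho_\theta A_t)$ satisfy
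$$
\mathbb E[e^{\lambda\zeta_t}\mid\mathcal F_{t-1}]\le e^{2\lambda^2}\qquad(\lambda\in\mathbb R),\tag{2.1}
$$
we have $\hat\theta=\theta$ with probability at least $3/4$. We call the family *diagonal* if all the $\rho_\theta$ and all the queries are diagonal. Padding with zeros shows that $n$ and $p$ can always be increased.

We first record two standard facts.

**Lemma 2.1.** *Let $v_1,\dots,v_N\in\mathbb R^k$ satisfy $|v_i-v_j|^2\ge32\log(N/\delta)$ for $i\ne j$, where $0<\delta<1$. If $Z=v_i+\zeta$ and $\zeta$ satisfies (2.1), then $v_i$ is the unique point of the family nearest to $Z$ with probability at least $1-\delta$.*

*Proof.* Put $w=v_j-v_i$. If $|Z-v_j|\le|Z-v_i|$, then $\langle\zeta,w\rangle\ge|w|^2/2$. By (2.1), $\mathbb Ee^{\langle\zeta,w\rangle/8}\le e^{|w|^2/32}$, so this event has probability at most $e^{-|w|^2/32}$. Sum over $j\neq i$. ∎

**Lemma 2.2** (Gilbert–Varshamov). *Let $G$ be a set of at least $\alpha B^q$ words of length $q$ over an alphabet of $B\ge2$ letters. There is $T\subset G$ with $|T|\ge\alpha B^{q/6}$, any two words of which differ in more than $q/4$ places.*

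*Proof.* A Hamming ball of radius $q/4$ has at most $e^{0.563q}(B-1)^{q/4}\le B^{5q/6}$ elements. Take a maximal separated subset of $G$. ∎

The next proposition turns identification into a lower bound for estimation. Steering a design so that a point mass and a diffuse prior generate similar data is in the spirit of [7, 8]. With binary outputs and one extra coordinate, the two laws can be made equal, whatever the family and the queries.

**Proposition 2.3.** *Suppose that a family of $N$ elements of $\mathcal S_p$ is identifiable in $n$ steps, with $\log N\ge6$. There is a design rule in $\mathcal X_{p+1}$ such that, for every map $\hat\eta:\{-1,1\}^n\to\mathbb R^n$, some $\rho\in\mathcal S_{p+1}$ satisfies*
$$
\mathbb P_\rho\Big[\sum_{t=1}^n(\hat\eta_t-f_\rho(X_t))^2\ge\frac{\log N}{8}\Big]\ge\frac14 .
$$
*If the family is diagonal, so are the design rule and $\rho$.*

*Proof.* Fix $y\in\{-1,1\}^n$ and put $w_0^\theta=1$. For $t=1,\dots,n$, define successively $A_t=A_t(Z_1,\dots,Z_{t-1})$ and
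$$
a_t=\frac1N\sum_\theta w_{t-1}^\theta\operatorname{tr}(\rho_\theta A_t),\qquad \mu_t^\theta=\frac{\operatorname{tr}(\rho_\theta A_t)-a_t}{2},
$$
$$
w_t^\theta=w_{t-1}^\theta(1+y_t\mu_t^\theta),\qquad Z_t=2y_t+a_t .
$$
By induction,
$$
w_t^\theta\ge0\quad\text{and}\quad\frac1N\sum_\theta w_t^\theta=1.\tag{2.2}
$$
Indeed, (2.2) at time $t-1$ gives $|a_t|\le1$, $|\mu_t^\theta|\le1$ and $\sum_\theta w^\theta_{t-1}\mu^\theta_t=0$.

The design rule is
$$
X_t=\tfrac12(A_t-a_tI_p)\oplus0 .
$$
It depends only on $y_1,\dots,y_{t-1}$ and has norm at most $1$. Let $\mathbb P_\theta$ be the law associated with $\rho_\theta\oplus0$, and $\mathbb P_0$ the law associated with $0\oplus1$. The conditional means of $Y_t$ are $\mu_t^\theta$ and $0$ respectively. Hence $\mathbb P_\theta(y)=2^{-n}w_n^\theta$ and $\mathbb P_0(y)=2^{-n}$, and (2.2) gives
$$
\frac1N\sum_\theta\mathbb P_\theta=\mathbb P_0.\tag{2.3}
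$$

Under $\mathbb P_\theta$, the answer $Z_t$ has conditional mean $\operatorname{tr}(\rho_\theta A_t)$ and lies in $[a_t-2,a_t+2]$. By Hoeffding's lemma, (2.1) holds, so the decoder is correct with probability at least $3/4$.

Let $\mathbb P$ be the joint law of a uniform $\theta$ and $Y\sim\mathbb P_\theta$. Let $\mathbb Q$ be the uniform law on $\Theta\times\{-1,1\}^n$, so that $d\mathbb P/d\mathbb Q=w_n^\theta$ and $\mathbb Q[\hat\theta=\theta]=1/N$. Put $V=|\mu^\theta|^2$. A uniform sign $\epsilon$ satisfies $\mathbb E(1+\epsilon\mu)^2\le e^{\mu^2}$, so successive conditioning gives $\mathbb E_{\mathbb Q}[(w_n^\theta)^2e^{-V}]\le1$. By the Cauchy–Schwarz inequality,
$$
\mathbb P\big[\hat\theta=\theta,\ V\le\tfrac12\log N\big]\le N^{-1/2}N^{1/4}\le\tfrac14 .
$$
Therefore $\mathbb P[V>\frac12\log N]\ge1/2$. Since $V\le2|\hat\eta|^2+2|\hat\eta-\mu^\theta|^2$, it follows from (2.3) that
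$$
\mathbb P_0\Big[|\hat\eta|^2\ge\frac{\log N}{8}\Big]+\frac1N\sum_\theta\mathbb P_\theta\Big[|\hat\eta-\mu^\theta|^2\ge\frac{\log N}{8}\Big]\ge\frac12 .
$$
One of the probabilities on the left is at least $1/4$. ∎

## 3. Proof of Theorem A

Under $\mathbb P_\rho$, the function $f_\rho$ minimizes $R$ and
$$
R(\hat f)-R(f_\rho)=\frac1n\sum_{t=1}^n(\hat\eta_t-f_\rho(X_t))^2,\qquad \hat\eta_t=\hat f(X_t).
$$
We bound the right-hand side from below for an arbitrary vector $\hat\eta$ computed from the data.

We may assume that $n$ exceeds a large absolute constant. To see this, take $X_t=\operatorname{diag}(1/(2n),0,\dots,0)$ and the first two vertices of $\Delta_d$. The two laws are within $1/4$ in total variation. Under one of them, the error is thus at least $1/(16n^2)$ with probability at least $3/8$, which suffices for bounded $n$.

Put $\Psi(n,D)=n\bar\psi_n(D)$, for real positive arguments. This function is nondecreasing in each argument, and $\Psi(a^2n,aD)=a\Psi(n,D)$. Changing either argument by a constant factor therefore changes $\Psi$ by at most a constant factor. Set
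$$
p=d-1,\qquad C_0=2\cdot10^4,\qquad \nu=\frac{n}{8C_0}.
$$
By Proposition 2.3, it is enough to find a family in $\mathcal S_p$, diagonal in the case of the simplex, that is identifiable in $n$ steps and satisfies
$$
\log|\Theta|\ge c\min\big(n,\Psi(n,D)\big).\tag{3.1}
$$
The right-hand side exceeds $6$ for large $n$, because $\Psi(n,D)\ge\log(e\sqrt n)$.

Let $\mathbb G_B$ be the set of $B$ equally spaced points from $-1$ to $1$. If $u,u'\in\mathbb G_B^q$ differ in more than $q/4$ places, then
$$
|u-u'|^2\ge q/B^2.\tag{3.2}
$$

### 3.1. The case of the simplex

*Suppose first that $p\le2\sqrt\nu$.* Let $q$ be the largest power of two with $2q\le p$, and let $B=\lfloor2(\nu/q^2)^{1/3}\rfloor\ge2$. Let $T\subset\mathbb G_B^q$ be given by Lemma 2.2 with $\alpha=1$, and let $H$ be a $q\times q$ Hadamard matrix with rows $H_j$.

For $u\in T$, the vector $w=q^{-3/2}H^\top u$ satisfies $\|w\|_1\le\sqrt q\,|w|\le1$. Hence $w=\lambda-\lambda'$ for some probability vector $(\lambda,\lambda')\in\mathbb R^{2q}$. Put $\rho_u=\operatorname{diag}(\lambda,\lambda')$. The query $\operatorname{diag}(H_j,-H_j)$ has mean answer $(Hw)_j=u_j/\sqrt q$.

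Ask each of these $q$ queries $C_0qB^3$ times, which takes at most $n$ steps. By (3.2), distinct words give mean vectors at squared distance at least $C_0qB\ge32\log(4B^q)$. The family is identifiable by Lemma 2.1, and
$$
\log|T|\ge\frac q6\log B\asymp\Psi(\nu,q)\asymp\Psi(n,d).
$$

*Suppose now that $p>2\sqrt\nu$.* The rate here is that of [16], and we use the usual packing by sparse weights. Put
$$
\ell=\min\big(\log(p/\sqrt\nu),\nu\big),\qquad B=\lfloor e^\ell\rfloor\ge2,\qquad r=\big\lfloor\sqrt{\nu/\max(\ell,1)}\big\rfloor\ge1 .
$$
Then $rB\le p$ and $r^2\log B\le\nu$. Let $T\subset\{1,\dots,B\}^r$ be given by Lemma 2.2 with $\alpha=1$. Split $rB$ coordinates into $r$ groups of size $B$. For $u\in T$, let $\rho_u$ put mass $1/r$ on coordinate $u_i$ of group $i$, for each $i$.

Draw $n$ diagonal queries with independent uniform signs as entries. For $u\ne u'$, each $\operatorname{tr}((\rho_u-\rho_{u'})A_t)$ is $1/r$ times a sum of at least $r/2$ independent signs. By the Paley–Zygmund inequality, its square is at least $1/(4r)$ with probability at least $1/12$. Hoeffding's inequality then gives
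$$
\sum_t\big(\operatorname{tr}((\rho_u-\rho_{u'})A_t)\big)^2\ge\frac{n}{96r}\ge32\log(4B^r),
$$
except with probability at most $e^{-n/288}$. Since $B^{2r}e^{-n/288}<1$, one choice of the queries works for all pairs. The family is identifiable by Lemma 2.1, and
$$
\log|T|\ge\frac r6\log B\asymp\sqrt{\nu\ell}\asymp\min\big(n,\Psi(n,d)\big).
$$
This proves (3.1) for the simplex.

### 3.2. The case of density matrices

The following construction stores $L$ messages, each with about $m^2$ letters, in a density matrix of size only $2^{L+1}m$. A tensor product of $L$ separate encodings would have size at least $m^L$. The saving is possible because the queries that read a message depend on the earlier messages.

**Proposition 3.1.** *Let $m\ge1$ be a power of two, and let $B\ge2$ and $1\le L\le2^{m^2}$ be integers. There is a family in $\mathcal S_{2^{L+1}m}$ that is identifiable in $C_0Lm^4B^3$ steps and satisfies*
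$$
\log|\Theta|\ge L\Big(\frac{m^2}{6}\log B-\log2\Big).
$$

*Proof.* Put $q=m^2$.

*Encoding one message.* Write $m=2^k$ and index the basis of $\mathbb R^m$ by $\mathbb F_2^k$. Let $W_1,\dots,W_q$ be the matrices
$$
e_v\longmapsto(-1)^{\beta\cdot v}e_{v+\alpha},\qquad \alpha,\beta\in\mathbb F_2^k .
$$
They are orthogonal matrices, and $\operatorname{tr}(W_iW_j^\top)=m\,\mathbf 1_{i=j}$. For a standard Gaussian vector $g$, the matrix $\sum_jg_jW_j$ therefore has independent $N(0,m)$ entries, and its expected norm is at most $2m$.

A centered variable in $[-1,1]$ is dominated in the convex order by $\sqrt{\pi/2}\,g_1$. For $u$ uniform on $\mathbb G_B^q$, this gives $\mathbb E\|\sum_ju_jW_j\|\le3m$. By Markov's inequality,
$$
U_u=\frac1{6m}\sum_ju_jW_j
$$
has norm at most $1$ for at least half of the words $u$. Lemma 2.2 provides a set $T$ of such words that satisfies (3.2) and $|T|\ge B^{q/6}/2$. For $u\in T$, define the $2m\times2m$ matrices
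$$
O(u)=\begin{pmatrix}U_u&(I-U_uU_u^\top)^{1/2}\\(I-U_u^\top U_u)^{1/2}&-U_u^\top\end{pmatrix},\qquad \widetilde W_j=W_j\oplus0 .
$$
The first is the Halmos dilation of $U_u$, so it is orthogonal. Moreover,
$$
\operatorname{tr}\big(O(u)\widetilde W_j^\top\big)=u_j/6.\tag{3.3}
$$

*Encoding $L$ messages.* Let $\Theta=T^L$. For $\theta=(u^1,\dots,u^L)$ and $z\in\{0,1\}^L$, put
$$
O_\ell=O(u^\ell),\qquad O^z=O_1^{z_1}O_2^{z_2}\cdots O_L^{z_L}.
$$
Define $\rho_\theta$ by its $2m\times2m$ blocks, indexed by pairs of vertices of the cube:
$$
\rho_\theta[z,z']=\frac{O^z(O^{z'})^\top}{2^{L+1}m}.
$$
This is a Gram matrix whose diagonal entries all equal $1/(2^{L+1}m)$, so it is a density matrix.

Fix $\ell$. For $z$ with $z_\ell=1$, let $z^-$ be obtained from $z$ by setting that coordinate to $0$, and put $\Pi_z=O_1^{z_1}\cdots O_{\ell-1}^{z_{\ell-1}}$. The factors of index larger than $\ell$ cancel in the following product:
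$$
O^z(O^{z^-})^\top=\Pi_zO_\ell\Pi_z^\top.\tag{3.4}
$$

For $j\le q$, let $A_{\ell,j}$ have the blocks
$$
A_{\ell,j}[z,z^-]=\Pi_z\widetilde W_j\Pi_z^\top,\qquad A_{\ell,j}[z^-,z]=\Pi_z\widetilde W_j^\top\Pi_z^\top\qquad(z_\ell=1),
$$
and zero blocks elsewhere. The pairs $\{z,z^-\}$ are disjoint, so $A_{\ell,j}$ is a direct sum of symmetric matrices of norm $1$. It depends only on $u^1,\dots,u^{\ell-1}$. By (3.3) and (3.4),
$$
\operatorname{tr}(\rho_\theta A_{\ell,j})=\frac{2\cdot2^{L-1}}{2^{L+1}m}\operatorname{tr}\big(O_\ell\widetilde W_j^\top\big)=\frac{u^\ell_j}{12m}.\tag{3.5}
$$

*Decoding.* We proceed in $L$ stages. At stage $\ell$, form the matrices $A_{\ell,j}$ from the words decoded so far, and ask each of them $s=C_0qB^3$ times. Decode $u^\ell$ as the word of $T$ whose mean vector (3.5) is nearest to the answers.

Condition on the past at the start of stage $\ell$, on the event that all earlier words were decoded correctly. Then (3.5) gives the true means. By (3.2), two candidate mean vectors are at squared distance at least
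$$
\frac{s}{144B^2}\ge128\,qB\ge32\log(4LB^q),
$$
where we used $4L\le B^{3q}$. By Lemma 2.1, the first error occurs at stage $\ell$ with probability at most $1/(4L)$. The decoder is thus correct with probability at least $3/4$, and it uses $Lqs=C_0Lm^4B^3$ steps. ∎

It remains to choose the parameters. If $p<4$ or $p\ge\nu$, then $\Psi(n,d^2)\asymp\Psi(n,d)$, and the families of Section 3.1 give (3.1). Two ranges remain.

*If $4\le p\le4\nu^{1/4}$,* take $L=1$, let $m$ be the largest power of two not exceeding $p/4$, and put $B=\lfloor2(\nu/m^4)^{1/3}\rfloor\ge2$. Then
$$
Lm^2\log B\asymp\Psi(\nu,m^2)\asymp\Psi(n,d^2).
$$

*If $4\nu^{1/4}<p<\nu$,* take $B=2$ and $L=\lfloor\log_2(p/\nu^{1/4})\rfloor-1\ge1$, and let $m$ be the largest power of two not exceeding $(\nu/L)^{1/4}$. Since $L\le\log_2\nu$, for large $n$ this $m$ exists and $L\le2^{m^2}$. Since $L\asymp\log(ep^2/\sqrt\nu)$,
$$
Lm^2\log B\asymp\sqrt{\nu L}\asymp\Psi(n,d^2).
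$$

In both ranges, $2^{L+1}m\le p$ and $C_0Lm^4B^3\le n$. Also, $m^2\log B$ tends to infinity with $n$, uniformly in $d$. For large $n$, Proposition 3.1 therefore gives $\log|\Theta|\ge Lm^2(\log B)/12$. This proves (3.1), and Theorem A follows. ∎

## 4. Proofs of Theorem B and Corollary C

The proof in [9] uses Maurey's method to pass to a finite subset with the same convex hull. The set $\mathcal S_d$ has no such subset. We use instead a family of online algorithms started from all the points of $\Lambda$. Starting mirror descent from many density matrices is an idea of Dadush, Jiang and Reis [5]. The volume computation below is that of Blum and Kalai [4]. For the passage from regret bounds to martingale inequalities, see [13].

**Lemma 4.1.** *Let $\mathcal K$ be a compact convex set of density matrices, let $\Sigma_0$ be a positive definite density matrix, and let $a>0$ and $K>1$. One can choose $\Sigma_t\in\mathcal K$ as a measurable function of $\Sigma_0,Q_1,\dots,Q_{t-1}$ so that, for all symmetric $Q_t$ with $\|Q_t\|\le a$ and all $\Sigma\in\mathcal K$ with $\Sigma\preceq K\Sigma_0$,*
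$$
\sum_{t=1}^n\operatorname{tr}\big((\Sigma-\Sigma_t)Q_t\big)\le2a\sqrt{n\log K}.
$$

*Proof.* The relative entropy $S(\Sigma)=\operatorname{tr}\Sigma(\log\Sigma-\log\Sigma_0)$ is nonnegative. By the quantum Pinsker inequality, it is $1$-strongly convex for the trace norm. Let $\Sigma_t$ be the unique maximizer of $\beta\sum_{s<t}\operatorname{tr}(\Sigma Q_s)-S(\Sigma)$ over $\mathcal K$. The bound for follow-the-regularized-leader [14, Theorem 2.11] shows that the sum in the statement is at most $S(\Sigma)/\beta+\beta na^2$. The logarithm is operator monotone, so $S(\Sigma)\le\log K$. Take $\beta=\sqrt{\log K/(na^2)}$. ∎

Let $\pi$ be the uniform probability on $\Lambda$ within its affine hull. The points of the relative interior of $\Lambda$ have a common range, which contains the range of every element of $\Lambda$. After compressing all matrices to this subspace, we may assume that $\pi$-almost every point is positive definite.

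Put $\kappa=1+D^2/n$. For $\rho\in\Lambda$, every $\tau$ in the set $\kappa^{-1}\rho+(1-\kappa^{-1})\Lambda\subset\Lambda$ satisfies $\rho\preceq\kappa\tau$. Hence
$$
\pi\{\tau:\rho\preceq\kappa\tau\}\ge(1-\kappa^{-1})^D=(1+n/D^2)^{-D}.\tag{4.1}
$$

### 4.1. Proof of Theorem B

For $\rho,\rho'\in\Lambda$, consider the functions
$$
\mathcal L_{\rho,\rho'}(x,y)=(y-f_\rho(x))^2-(y-f_{\rho'}(x))^2,\qquad \mathcal H_{\rho,\rho'}(x,y)=(f_\rho(x)-f_{\rho'}(x))^2 .
$$
They satisfy $|\mathcal L|\le4$ and $\mathcal L^2\le16\mathcal H$. Write $\delta_t$ for the point mass at $(X_t,Y_t)$, and put
$$
q_t(\rho,\rho')=2(P_t-\delta_t)\mathcal L_{\rho,\rho'}-P_t\mathcal H_{\rho,\rho'} .
$$

Let $\rho^*$ minimize $R(f_\rho)$ over $\Lambda$. At the pair $(\hat\rho,\rho^*)$, convexity of $\Lambda$ gives $\sum_tP_t\mathcal L\ge\sum_tP_t\mathcal H$, and the definition of $\hat\rho$ gives $\sum_t\delta_t\mathcal L\le0$. Consequently,
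$$
n\big(R(f_{\hat\rho})-R(f_{\rho^*})\big)\le\sum_tq_t(\hat\rho,\rho^*).\tag{4.2}
$$
Both $\hat\rho$ and $\rho^*$ are random, so we bound the sum uniformly over all pairs.

For a fixed pair and $\lambda=1/64$, the inequality $e^u\le1+u+u^2$, valid for $|u|\le1$, gives
$$
\mathbb E\big[e^{\lambda q_t(\rho,\rho')}\mid\mathcal F_{t-1}\big]\le\exp\big((64\lambda^2-\lambda)P_t\mathcal H_{\rho,\rho'}\big)=1.\tag{4.3}
$$
Computing the conditional expectation with $P_t$ makes this true for all pairs at once.

Next, we make $q_t$ linear. Put $J(\rho,\rho')=\rho\otimes\rho\otimes\rho'\otimes\rho'$, and let $x^{(i)}$ denote $x$ acting on the $i$th tensor factor. The traces of $J(\rho,\rho')$ against the symmetric matrices
$$
(yI-x^{(1)})(yI-x^{(2)})-(yI-x^{(3)})(yI-x^{(4)})\qquad\text{and}\qquad(x^{(1)}-x^{(3)})(x^{(2)}-x^{(4)})
$$
are $\mathcal L_{\rho,\rho'}(x,y)$ and $\mathcal H_{\rho,\rho'}(x,y)$. These matrices have norms at most $8$ and $4$. Thus
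$$
q_t(\rho,\rho')=\operatorname{tr}\big(J(\rho,\rho')Q_t\big)
$$
for an $\mathcal F_t$-measurable symmetric matrix $Q_t$ with $\|Q_t\|\le36$.

Let $\mathcal K$ be the convex hull of $J(\Lambda\times\Lambda)$. By convexity of the exponential, (4.3) remains true with $\operatorname{tr}(\Sigma Q_t)$ in place of $q_t$, simultaneously for all $\Sigma\in\mathcal K$.

Apply Lemma 4.1 with $\Sigma_0=J(\tau,\tau')$, $a=36$ and $K=\kappa^4$, and put $G(\tau,\tau')=\sum_t\operatorname{tr}(\Sigma_tQ_t)$. Each $\Sigma_t$ is $\mathcal F_{t-1}$-measurable, so $\mathbb Ee^{G(\tau,\tau')/64}\le1$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-x}$,
$$
\iint e^{G(\tau,\tau')/64}\,d\pi(\tau)\,d\pi(\tau')\le e^x.\tag{4.4}
$$

If $\rho\preceq\kappa\tau$ and $\rho'\preceq\kappa\tau'$, then $J(\rho,\rho')\preceq\kappa^4J(\tau,\tau')$, and Lemma 4.1 gives
$$
G(\tau,\tau')\ge\sum_tq_t(\rho,\rho')-144\sqrt{n\log\kappa}.
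$$
Restrict the integral in (4.4) to these $(\tau,\tau')$ and use (4.1). On the event (4.4), all pairs satisfy
$$
\sum_tq_t(\rho,\rho')\le144\sqrt{n\log\Big(1+\frac{D^2}{n}\Big)}+128D\log\Big(1+\frac n{D^2}\Big)+64x .
$$
Finally, $\log(1+u^2)$ is at most $u^2$ for $u\le1$, and at most $2\log(eu)$ for $u\ge1$. The first two terms therefore sum to at most $400n\bar\psi_n(D)$, and (4.2) completes the proof. ∎

### 4.2. Proof of Corollary C

Let $(\Lambda,D)$ be as in Theorem A. Under $\mathbb P_\rho$, the expected regret of a forecaster is at least $\mathbb E\sum_t(\hat y_t-f_\rho(X_t))^2$. Section 3 applies to $\hat\eta=(\hat y_t)_t$ and gives the lower bounds.

For the upper bounds, use Lemma 4.1 with $\mathcal K=\Lambda$, $\Sigma_0=\tau$, $K=\kappa$, $a=4$ and
$$
g_t^\tau=\operatorname{tr}(\Sigma_tX_t),\qquad Q_t=2(Y_t-g_t^\tau)X_t .
$$
By convexity of the square, the forecasts $g^\tau_t$ have regret at most $8\sqrt{n\log\kappa}$ against every $\rho\in\Lambda$ with $\rho\preceq\kappa\tau$.

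Let $\hat y_t$ be the average of $g_t^\tau$ under the probability proportional to $\exp(-\frac18\sum_{s<t}(Y_s-g_s^\tau)^2)\,d\pi(\tau)$. For $|y|\le1$, the function $g\mapsto e^{-(y-g)^2/8}$ is concave on $[-1,1]$. Jensen's inequality and telescoping give
$$
\sum_t(Y_t-\hat y_t)^2\le-8\log\int\exp\Big(-\frac18\sum_t(Y_t-g_t^\tau)^2\Big)d\pi(\tau).
$$
By (4.1), the regret is at most $8\sqrt{n\log\kappa}+8D\log(1+n/D^2)\le cn\bar\psi_n(D)$. The constant forecast $0$ has regret at most $n$, which gives the truncation. ∎

**Remark 4.2.** The proofs in this section apply without change to complex Hermitian matrices, for which the set of density matrices has dimension $d^2-1$. The examples of Section 3 are real, so Theorems A and B and Corollary C also hold in the complex case.

## 5. The case of independent observations

We prove (1.1). Theorem 1.4 of Akbas and Sra [2] states that if $A_1,\dots,A_n$ are symmetric $d\times d$ matrices with $\sum_tA_t^2\preceq I$, and $g$ is a standard Gaussian vector, then
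$$
\mathbb P\Big[\Big\|\sum_tg_tA_t\Big\|<4\Big]\ge e^{-c'd},\tag{5.1}
$$
with an absolute constant $c'<3$.

For independent observations with their natural filtration, $\rho^*$ is deterministic. Convexity gives the stronger inequality $\sum_t\delta_t\mathcal L\le-\sum_t\delta_t\mathcal H$ at $(\hat\rho,\rho^*)$. As in (4.2), we get
$$
n\big(R(f_{\hat\rho})-R(f_{\rho^*})\big)\le\sup_\rho\sum_t\big[2(P_t-\delta_t)\mathcal L_{\rho,\rho^*}-(P_t+\delta_t)\mathcal H_{\rho,\rho^*}\big].
$$

Put $h_\rho=(f_\rho(X_t)-f_{\rho^*}(X_t))_{t\le n}$. We symmetrize as in [10], and apply the contraction inequality with an additive term [11] to the loss, which is $4$-Lipschitz. Replacing the random signs by Gaussian variables then gives
$$
n\,\mathbb E\big(R(f_{\hat\rho})-R(f_{\rho^*})\big)\le2\,\mathbb E\sup_\rho\big(a\langle g,h_\rho\rangle-|h_\rho|^2\big),\qquad a=8\sqrt{\pi/2}.
$$

Condition on the inputs, and let $\mathcal U=\{u\in\mathbb R^n:\|\sum_tu_tX_t\|\le4\sqrt n\}$. By (5.1), this set has Gaussian measure at least $e^{-3d}$. Talagrand's transport inequality [15], applied to the Gaussian law conditioned on $\mathcal U$, gives $\mathbb E\operatorname{dist}(g,\mathcal U)^2\le6d$.

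For $u\in\mathcal U$ we have $\langle u,h_\rho\rangle\le8\sqrt n$, so
$$
a\langle g,h_\rho\rangle-|h_\rho|^2\le8a\sqrt n+\frac{a^2}{4}|g-u|^2 .
$$
Choosing $u$ nearest to $g$ and taking expectations proves (1.1). ∎
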